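\documentclass[10pt]{amsart}
\usepackage{amssymb,amsthm,amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bfa}{\mathbf{a}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\dn}[1]{^{\downarrow #1}}
\newcommand{\gb}[2]{\binom{#1}{#2}_{\!\theta}}
\newcommand{\gn}[1]{[#1]_\theta}

\title{On overlapping modular decompositions of system signatures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A formula of Marichal, Mathonet, and Spizzichino gives the probability signature of a system in terms of those of its modules, provided the relative quality function of the component lifetimes is decomposable. A system usually has many overlapping modules, and we ask when the formula is valid for several of them at once. Call a set of components a module of the lifetime distribution if the formula applies to it in every system, built on some or all of the components, in which it is a module.

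For positive relative quality functions we prove an analog of the three modules theorem of Birnbaum and Esary: two overlapping modules of the distribution force the coefficients of the formula to be Gaussian hypergeometric. We then determine, for an arbitrary family of sets, all the positive relative quality functions compatible with these sets being modules. They are products over a tree that depends only on the family. Each node carries an arbitrary interleaving, a Mallows interleaving with one parameter, or the uniform interleaving, according to its type.

We also characterize decomposability for all partitions into intervals (for positive relative quality functions) and for all partitions (with no positivity assumption). Finally, every such model close enough to the exchangeable one is realized by independent lifetimes.
\end{abstract}

\maketitle

\section{Introduction}

Let $C=\{1,\ldots,n\}$ be a set of components whose lifetimes $T_1,\ldots,T_n$ have a joint distribution $F$ with no ties, and let $\phi\colon 2^C\to\{0,1\}$ be a semicoherent structure function. The \emph{probability signature} of the system $(C,\phi,F)$ is the law of the number of component failures needed to bring the system down. For continuous i.i.d.\ lifetimes it is Samaniego's structural signature \cite{Sam85}, which is given by a counting formula of Boland \cite{Bol01}.

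For a general $F$, the probability that the system works when exactly $k$ components remain is $\overline P_{n-k}=\sum_{|A|=k}q(A)\phi(A)$; see \cite{MarMat11}. Here $q=q^C$ is the \emph{relative quality function}, and for $D\subseteq C$ we put
\[
q^D(A)=\Pr\Big(\max_{i\in D\setminus A}T_i<\min_{i\in A}T_i\Big),\qquad A\subseteq D,
\]
with $q^D(\varnothing)=q^D(D)=1$. Thus $q^D(A)$ is the probability that the $|A|$ best components of $D$ are those of $A$. The function $q^D$ plays the role of $q$ for systems built on $D$.

Suppose that the system consists of modules on the blocks of a partition $\cC=\{C_1,\ldots,C_r\}$, of sizes $n_1,\ldots,n_r$, organized by a structure $\psi$. The structural signature of two modules in series or in parallel was computed in \cite{DaZheHu12,GerShpSpi11}. Marichal, Mathonet, and Spizzichino \cite{MMS} treated any $\psi$ and dependent lifetimes. They call $q$ \emph{$\cC$-decomposable} if
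\begin{equation}\label{eq:dec}
q(A)=c(|A\cap C_1|,\ldots,|A\cap C_r|)\prod_{j=1}^r q^{C_j}(A\cap C_j),\qquad A\subseteq C,
\end{equation}
for some \emph{coefficient function} $c$. They prove \cite[Theorems 9 and 12]{MMS} that this is necessary and sufficient for a formula
\begin{equation}\label{eq:MMS}
\overline P_{n-k}=\sum_{a_1+\cdots+a_r=k}c(\bfa)\,\widehat\psi\big(\overline P^1_{n_1-a_1},\ldots,\overline P^r_{n_r-a_r}\big)
\end{equation}
to hold for all such systems. Here $\widehat\psi$ is the multilinear extension of $\psi$ and $\overline P^j$ refers to the $j$th module.

For one partition, $c$ can come from any random way of interleaving the failures of the blocks. However, modules are not tied to one partition. Three subsystems in series can be grouped in several overlapping ways, and a designer who compares structures needs \eqref{eq:MMS} for many partitions with the same $F$. For structure functions, overlapping modules are governed by the three modules theorem of Birnbaum and Esary \cite{BirEsa65}. We develop the corresponding theory for lifetime distributions.

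We say that $M$ is a \emph{module of $F$} if \eqref{eq:MMS} applies to $M$ in the systems built on any set $D$ with $M\subseteq D\subseteq C$ (Definition~\ref{de:mod}). We write $q>0$ if $q(A)>0$ for every $A$; this holds, for instance, when $F$ has a positive density. Our results are the following.
\begin{enumerate}
\item[1.] If $q>0$ and $M,N$ are overlapping modules of $F$, then $q^{M\cup N}$ is decomposable along $M\setminus N$, $M\cap N$, $N\setminus M$. Its coefficient function is the Gaussian analog of the hypergeometric distribution, so a single real parameter remains, whatever the sizes of the three sets (Theorem~\ref{thm:three}).
\item[2.] For an arbitrary family $\cM$ of sets, we find all the positive functions $q$ of distributions for which every member of $\cM$ is a module (Theorem~\ref{thm:main}). This is our main result.
\item[3.] For the two most natural families, condition \eqref{eq:dec} on $C$ alone is enough. If $n\geqslant3$ and $q>0$, it holds for all partitions into intervals exactly when the intervals have the relative quality functions of a Mallows distribution (Theorem~\ref{thm:int}). Without positivity, it holds for all partitions exactly when the components fail class by class, with symmetric relative quality functions inside each class of at least three elements (Theorem~\ref{thm:all}).
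\item[4.] Every family $(q^D)_{D\subseteq C}$ that arises from a distribution and is close enough to the exchangeable one also arises from independent lifetimes (Theorem~\ref{thm:ind}). In particular, Gaussian coefficients with parameter near $1$ occur for independent components.
\end{enumerate}

The distributions that realize our classification are known in the statistics of rankings. They are hierarchical riffle independent models in the sense of Huang and Guestrin \cite{HuaGue12}, some of whose interleavings follow the law of Mallows \cite{Mal57}; see also \cite{GneOls10,MeeMei14}. It is well known that Mallows distributions split along intervals. What we prove is the converse, that nothing else is possible at the level of signatures. Our hypothesis is much weaker than riffle independence, since it involves only $n2^{n-1}$ linear forms in the probabilities of the $n!$ failure orders. For three components, Theorem~\ref{thm:all} is essentially the classical incompatibility of Luce's axiom for best choices with the same axiom for worst choices \cite{BloMar60,Luc59}. The tree that we use comes from the theory of the consecutive ones property \cite{FulGro65,MeiPorTel98}.

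Section~\ref{sec:mod} introduces the modules of a distribution. The three modules theorem is proved in Section~\ref{sec:three} and the classification in Section~\ref{sec:class}. Section~\ref{sec:app} contains the applications, and Section~\ref{sec:concl} concludes.

\section{Modules of a lifetime distribution}\label{sec:mod}

It is convenient to express decomposability one block at a time. Let $M\subseteq D$. We say that $u\colon 2^M\to\R$ \emph{divides} $h\colon 2^D\to\R$, and write $u\mid h$, if
\[
h(A)=u(A\cap M)\,g(|A\cap M|,A\setminus M),\qquad A\subseteq D,
\]
for some function $g$. For $B\subseteq D$ we define $h\dn B\colon 2^B\to\R$ by
\[
h\dn B(A)=\sum_{A'\subseteq D\setminus B}h(A\cup A').
\]
The following facts are immediate. The last one holds because $\sum_{|A|=a}q^M(A)=1$ for every $a$.
\begin{enumerate}
\item[(D1)] Divisibility by $u$ is preserved by linear combinations. It is also preserved by fixing, or summing over, the part of the argument outside a set $B\supseteq M$.
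\item[(D2)] If $u\mid v$ and $v\mid h$, then $u\mid h$.
\item[(D3)] If $u\mid h$ and $h>0$, then $u(A)/h(A)$, for $A\subseteq M$, depends only on $|A|$.
\item[(D4)] If $u\colon 2^M\to\R$ divides $q^M$, then $q^M\mid u$.
\end{enumerate}

\begin{lemma}\label{lem:part}
The function $q$ is $\cC$-decomposable if and only if $q^{C_j}\mid q$ for every $j$. In this case $c(\bfa)$ is the sum of $q(A)$ over the sets $A$ with $|A\cap C_j|=a_j$ for all $j$.
\end{lemma}

\begin{proof}
Necessity is clear. Let $\Sigma_jh(A)$ be the sum of $h(A')$ over the sets $A'$ that agree with $A$ outside $C_j$ and have the same size as $A$. If $q^{C_j}\mid q$, then $q(A)=q^{C_j}(A\cap C_j)\,\Sigma_jq(A)$. Substituting these $r$ identities into one another gives \eqref{eq:dec} with $c=\Sigma_1\cdots\Sigma_rq$.
\end{proof}

\begin{definition}\label{de:mod}
A nonempty set $M\subseteq C$ is a \emph{module of $F$} if $q^M\mid q^D$ for every $D$ with $M\subseteq D\subseteq C$.
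\end{definition}

By Lemma~\ref{lem:part}, this says that each such $q^D$ is decomposable for the partition of $D$ into $M$ and singletons. Singletons and $C$ are always modules. So is any set $M$ whose lifetimes can be permuted without changing $F$. A module of $F$ contained in $D$ is also a module of the marginal distribution $F_D$.

For $i\in C$ and $A\subseteq C\setminus\{i\}$, let $q_i(A)$ be the probability that the components outliving $i$ are exactly those of $A$. These functions were used in \cite{MarMat13,Mar14} to study importance indices and subsignatures. They form the flow on the Boolean lattice that is familiar in random utility theory \cite{Fio04}.

\begin{lemma}\label{lem:flow}
For $B\subseteq D\subseteq C$ we have
\begin{equation}\label{eq:flow}
(q^D)\dn B=q^B+\sum_{i\in D\setminus B}q_i\dn B.
\end{equation}
\end{lemma}

\begin{proof}
Fix $A\subseteq B$ and list the successive sets of survivors in $D$, from $D$ down to $\varnothing$. Those whose intersection with $B$ is $A$ are consecutive in the list. Let $V$ be their number. Let $V'$ be the number of failures in $D\setminus B$ that occur while the survivors in $B$ form the set $A$. Then $V-V'$ is the indicator of $V>0$, an event of probability $q^B(A)$. Now take expectations.
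\end{proof}

\begin{lemma}\label{lem:crit}
If $M$ is a module of $F$, then $q^M$ divides $q$ and every $q_i$ with $i\notin M$. Conversely, if some $u\colon 2^M\to\R$ divides these functions, then $M$ is a module of $F$ and $u\mid q^M$.
\end{lemma}

\begin{proof}
By \eqref{eq:flow} we have $q_i=q\dn{C\setminus\{i\}}-q^{C\setminus\{i\}}$, which gives the first assertion. For the second, \eqref{eq:flow} gives $q^D=q\dn D-\sum_{i\notin D}q_i\dn D$. Hence $u\mid q^D$ for every $D\supseteq M$, including $D=M$. We conclude by (D4) and (D2).
\end{proof}

Note that $q>0$ implies $q^D>0$ for every $D$, because $q^D(A)\geqslant q(A)$.

\begin{lemma}\label{lem:union}
If $q>0$, the union of two intersecting modules of $F$ is a module of $F$.
\end{lemma}

\begin{proof}
Let $M,N$ be the modules and let $W=M\cup N\subseteq D$. Since $q^M$ divides both $q^D$ and $q^W$, the ratio $q^D(A)/q^W(A\cap W)$ is invariant under the permutations of $M$. The same holds for $N$. As $M\cap N\neq\varnothing$, these permutations generate all the permutations of $W$. Thus $q^W\mid q^D$.
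\end{proof}

\section{A three modules theorem for probability signatures}\label{sec:three}

We first describe the coefficient functions that will appear. An \emph{interleaving} of blocks of sizes $n_1,\ldots,n_r$ is a word in which the letter $j$ occurs $n_j$ times. It lists the blocks of the components, from the best component to the worst. Write $|\bfa|=a_1+\cdots+a_r$. The \emph{coefficient function} of a random interleaving assigns to $\bfa$ the probability that, for every $j$, the letter $j$ occurs $a_j$ times among the first $|\bfa|$ letters. By Lemma~\ref{lem:part}, the function $c$ in \eqref{eq:dec} is always of this kind.

For $\theta>0$, the \emph{Mallows interleaving} gives to a word $w$ a probability proportional to $\theta^{\mathrm{inv}(w)}$, where $\mathrm{inv}(w)$ is the number of pairs of positions in which the earlier letter is the larger one. Put $\gn m=1+\theta+\cdots+\theta^{m-1}$, and let $\gb ma$ be the Gaussian binomial coefficient. The sum of $\theta^{\mathrm{inv}(w)}$ over all words is the Gaussian multinomial coefficient \cite[Section 1.7]{Sta12}. Hence the coefficient function of the Mallows interleaving is
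\begin{equation}\label{eq:ctheta}
c_\theta(\bfa)=\theta^{\sum_{i<j}(n_i-a_i)a_j}\;\frac{\gb{n_1}{a_1}\cdots\gb{n_r}{a_r}}{\gb{n_1+\cdots+n_r}{|\bfa|}}.
\end{equation}
For the same reason, given that the first $|\bfa|$ letters have content $\bfa$, the last of them is $j$ with probability
\begin{equation}\label{eq:step}
\theta^{a_{j+1}+\cdots+a_r}\,\gn{a_j}\big/\gn{\,|\bfa|\,}.
\end{equation}
Reversing the order of the blocks replaces $\theta$ with $1/\theta$. The function $c_1$ is the hypergeometric coefficient function of the exchangeable case.

Denote by $P[k]$ the coefficient of $t^k$ in a polynomial $P(t)$. Put $m_j=n_1+\cdots+n_j$ and $G_j(t)=\prod_{i=m_{j-1}}^{m_j-1}(1+\theta^it)$.

\begin{lemma}\label{lem:poly}
Let $r\geqslant2$, and let $P_1,\ldots,P_r$ be polynomials of degrees $n_1,\ldots,n_r\geqslant1$ with positive coefficients and $P_j(0)=1$. Then
\begin{equation}\label{eq:poly}
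\frac{P_1[a_1]\cdots P_r[a_r]}{(P_1\cdots P_r)[\,|\bfa|\,]}=c_\theta(\bfa)\quad\text{for all }\bfa
\end{equation}
if and only if there is $\lambda>0$ such that $P_j(t)=G_j(\lambda t)$ for all $j$.
\end{lemma}

\begin{proof}
The Gaussian binomial theorem gives $G_j[a]=\theta^{m_{j-1}a+\binom a2}\gb{n_j}{a}$, and sufficiency follows. Conversely, put $\rho_j(a)=P_j[a]/G_j[a]$. If \eqref{eq:poly} holds, then $\prod_j\rho_j(a_j)$ depends only on $|\bfa|$. Hence $\rho_i(a+1)/\rho_i(a)=\rho_j(b+1)/\rho_j(b)$ whenever $i\neq j$. All these ratios are therefore equal to one constant $\lambda$.
\end{proof}

Two sets \emph{overlap} if they intersect and neither contains the other. A family $\cK$ of at least two sets is \emph{overlap-connected} if the overlap relation makes it a connected graph. The \emph{atoms} of $\cK$ are the classes of elements of $\bigcup\cK$ that belong to exactly the same members of $\cK$.

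\begin{lemma}\label{lem:prod}
Let $\cK$ be an overlap-connected family with union $U$ and atoms $B_1,\ldots,B_r$. Suppose that $U=M_0\cup N_0$ for two overlapping members $M_0,N_0$. Let $h\colon 2^U\to(0,\infty)$ be divisible, for every $M\in\cK$, by some function on $2^M$. Then there are positive functions $d,u_1,\ldots,u_r$ with $u_j(\varnothing)=1$ such that
\[
h(A)=d(|A|)\prod_{j=1}^ru_j(A\cap B_j),\qquad A\subseteq U.
\]
\end{lemma}

\begin{proof}
For $i,j$ in different atoms and $A\subseteq U\setminus\{i,j\}$, put
\[
\rho(A,\{i,j\})=\frac{h(A)\,h(A\cup\{i,j\})}{h(A\cup\{i\})\,h(A\cup\{j\})}.
\]
Suppose that $M\in\cK$ \emph{separates} $\{i,j\}$, that is, contains exactly one of these elements. Then the divisor of $h$ on $2^M$ cancels in $\rho$. So $\rho$ is unchanged when a permutation of $M$ is applied to both $A$ and $\{i,j\}$. We call this a \emph{move in $M$}, and we use moves to show that $\rho$ depends only on $|A|$.

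Let $i\in M$ and $j\notin M$, and let $N\in\cK$ overlap $M$. Move $i$ into $M\setminus N$ if $j\in N$, and into $M\cap N$ otherwise. The new pair is separated by $N$. By connectedness, we can thus reach a pair with $i\in M_0$ and $j\in N_0\setminus M_0$.

Fix $i_0\in M_0\setminus N_0$ and $j_0\in N_0\setminus M_0$. A move in $M_0$ followed by a move in $N_0$ takes the pair to $\{i_0,j_0\}$. The permutations of $M_0\setminus\{i_0\}$ and those of $N_0\setminus\{j_0\}$ are now moves that fix this pair. They generate all the permutations of $U\setminus\{i_0,j_0\}$. Hence $\rho=\kappa(|A|)$ for some function $\kappa$.

Define $d$ by $d(0)=d(1)=h(\varnothing)$ and $d(k)d(k+2)=\kappa(k)d(k+1)^2$. The mixed second differences of $\log(h(A)/d(|A|))$ vanish for $i,j$ in different atoms. Its multilinear expansion therefore has no monomial that involves two atoms, and it has no constant term. This gives the required form.
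\end{proof}

We can now prove the three modules theorem.

\begin{theorem}\label{thm:three}
Assume that $q>0$, and let $M,N$ be overlapping modules of $F$. Then $M\cup N$ and $M\cap N$ are modules of $F$. Moreover, $q^{M\cup N}$ is decomposable for the ordered partition $(M\setminus N,\,M\cap N,\,N\setminus M)$, with coefficient function $c_\theta$ for some $\theta>0$.
\end{theorem}

\begin{proof}
Put $X=M\setminus N$, $Y=M\cap N$, and $Z=N\setminus M$. The union is a module by Lemma~\ref{lem:union}.

\smallskip\noindent\emph{Step 1: the intersection.}
By Lemma~\ref{lem:prod},
\begin{equation}\label{eq:uXYZ}
q^{M\cup N}(A)=d(|A|)\,u_X(A\cap X)\,u_Y(A\cap Y)\,u_Z(A\cap Z).
\end{equation}
By (D3), $u_X$ and $u_Y$ divide $q^M$, while $u_Y$ and $u_Z$ divide $q^N$. Every $i\notin Y$ lies outside $M$ or outside $N$. By Lemma~\ref{lem:crit} and (D2), $u_Y$ therefore divides $q$ and every $q_i$ with $i\notin Y$. Hence $Y$ is a module and $u_Y\mid q^Y$.

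The remaining assertions concern only $F_{M\cup N}$, so from now on we assume that $C=M\cup N$.

\smallskip\noindent\emph{Step 2: an independence property.}
Let $N_m$ be the random set of the $m$ best components of $N$. For $1\leqslant m\leqslant|N|$ and $S\subseteq X$, let $E_m(S)$ be the event that the components of $X$ outliving the $m$th best component of $N$ are exactly those of $S$. For $A\subseteq N$ we have
\begin{align*}
\Pr(E_m(S),\,N_m=A)&=q(S\cup A)-\sum_{i\in S}q_i((S\setminus\{i\})\cup A)&&\text{if }|A|=m,\\
\Pr(E_m(S),\,N_{m-1}=A)&=q(S\cup A)-\sum_{i\in X\setminus S}q_i(S\cup A)&&\text{if }|A|=m-1.
\end{align*}
Indeed, the first event says that $S\cup A$ occurs as a set of survivors and is left through a failure in $N$. The second says that it is reached through a failure in $N$. By Lemma~\ref{lem:crit}, each right-hand side is $q^N(A)$ times a factor that depends only on $S$ and $m$. So $E_m(S)$ is independent of $N_m$, and it is also independent of $N_{m-1}$.

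For $0\leqslant y\leqslant|Y|$, $1\leqslant z\leqslant|Z|$, and $m=y+z$, let $H(y,z)$ be the event that $|N_m\cap Z|=z$ and $|N_{m-1}\cap Z|=z-1$. Its indicator is
\[
\mathbf 1\{|N_m\cap Z|\geqslant z\}-\mathbf 1\{|N_{m-1}\cap Z|\geqslant z\}.
\]
By linearity of expectation, $H(y,z)$ is independent of $E_m(S)$. Consequently
\begin{equation}\label{eq:EH}
\Pr(E_m(S))\Pr(H(y,z))=\sum_{i\in Z}\sum_Aq_i(S\cup A),
\end{equation}
where $A$ ranges over the subsets of $N\setminus\{i\}$ with $|A\cap Y|=y$ and $|A\cap Z|=z-1$.

\smallskip\noindent\emph{Step 3: the coefficients.}
Let $c(x,y,z)>0$ be the probability that, at some time, the numbers of survivors in $X,Y,Z$ are $x,y,z$. Given this event, let $\alpha$ and $\beta$ be the probabilities that the next failure is in $X$ and in $Z$, respectively.

Since $q^N$ divides $q$ and the $q_i$ with $i\in X$, both $c$ and $c\alpha$ are equal to $\Pr(|N_{y+z}\cap Z|=z)$ times a function of $(x,y+z)$. We may thus write $\alpha=\alpha(x,y+z)$. In the same way, $\beta=\beta(x+y,z)$.

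Let $z\geqslant1$ and $m=y+z$, and let $E$ be the union of the events $E_m(S)$ with $|S|=x$. By Step 2,
\[
c\,(1-\alpha)=\Pr(E)\Pr(|N_m\cap Z|=z),\qquad c\,\beta=\Pr(E)\Pr(H(y,z)).
\]
So $\beta$ is $1-\alpha$ times a function of $(y,z)$. Taking $x=0$, for which $\alpha=0$, shows that this function is $\beta(y,z)$. Together with the symmetric argument, this gives
\begin{equation}\label{eq:sys}
\begin{aligned}
\beta(x+y,z)&=\beta(y,z)\,\big(1-\alpha(x,y+z)\big)&&(z\geqslant1),\\
\alpha(x,y+z)&=\alpha(x,y)\,\big(1-\beta(x+y,z)\big)&&(x\geqslant1).
\end{aligned}
\end{equation}
Taking $y=0$ in the definitions, we also have $\alpha(x,z)+\beta(x,z)=1$ for $x\leqslant|X|$, $z\leqslant|Z|$, and $x+z\geqslant1$.

Exchanging $M$ and $N$ if necessary, we may assume that $\beta(1,1)\geqslant\frac12$. Define $\theta\in[0,1]$ by $\beta(1,1)=1/(1+\theta)$. We claim that
\begin{equation}\label{eq:ab}
\alpha(x,m)=\frac{\theta^m\gn x}{\gn{x+m}},\qquad\beta(m,z)=\frac{\gn z}{\gn{m+z}}.
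\end{equation}
These formulas are trivially true when one argument is zero. Using $\gn{a+b}=\gn b+\theta^b\gn a$, we check that they satisfy \eqref{eq:sys} and $\alpha(x,z)+\beta(x,z)=1$.

For positive arguments we use induction on their sum $s$. The case $s=2$ is the definition of $\theta$. Let $s\geqslant3$, and let $x,y,z\geqslant1$ have sum $s$. Then \eqref{eq:sys} is a linear system for $\alpha(x,y+z)$ and $\beta(x+y,z)$. By the induction hypothesis, its coefficients are given by \eqref{eq:ab}, and its determinant $1-\alpha(x,y)\beta(y,z)$ is nonzero because $\alpha(x,y)<1$. This proves \eqref{eq:ab} at level $s$ for $m\geqslant2$. The remaining values, when they are defined, are $\alpha(s-1,1)=1-\beta(s-1,1)$ and $\beta(1,s-1)=1-\alpha(1,s-1)$. The claim follows.

If $\theta=0$, the first failure is almost surely in $Z$, which contradicts $q>0$. So $\theta>0$, and \eqref{eq:ab} agrees with the transition probabilities \eqref{eq:step}. These probabilities determine $c$ recursively from $c(|X|,|Y|,|Z|)=1$. Hence $c=c_\theta$.

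\smallskip\noindent\emph{Step 4: the differences.}
We have $u_X\mid q^M$, and $q^M\mid q_i$ for $i\in Z$. So the right-hand side of \eqref{eq:EH}, as a function of $S$, is divisible by $u_X$. By Step 3,
\[
\Pr(H(y,z))=\beta(y,z)\Pr(|N_{y+z}\cap Z|=z)>0.
\]
Every $m\in\{1,\ldots,|N|\}$ can be written as $y+z$ with $z\geqslant1$. Therefore $u_X$ divides each function $S\mapsto\Pr(E_m(S))$. Now \eqref{eq:flow} reads
\[
q^X(S)=q\dn X(S)-\sum_{m=1}^{|N|}\Pr(E_m(S)),
\]
and so $u_X\mid q^X$. Similarly $u_Z\mid q^Z$. By (D4) and \eqref{eq:uXYZ}, the functions $q^X,q^Y,q^Z$ all divide $q$. Lemma~\ref{lem:part} completes the proof.
\end{proof}

\begin{remark}\label{rem:sharp}
Neither positivity nor the sets $D\neq C$ in Definition~\ref{de:mod} can be dropped.

(a) Let $n=3$, let component $2$ always fail last, and let $\Pr(T_1<T_3)=\frac12$. Then $\{1,2\}$ and $\{2,3\}$ are modules. However, $q(\{2\})=1$, which is incompatible with $c_\theta$ and with its limits as $\theta\to0$ or $\theta\to\infty$.

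(b) Let components $1,2,3$ fail in one of the orders $123$, $231$, $312$, with equal probabilities. Insert component $4$ independently at a uniform position. The functions $q$, $q^{\{1,2,3\}}$, and $q^{\{3,4\}}$ are symmetric, so the last two divide $q$. But $\Pr(T_1<T_2)=\frac23$, so $q^{\{1,2\}}$ does not divide $q$.
\end{remark}

\section{Classification for an arbitrary family of modules}\label{sec:class}

Theorem~\ref{thm:three} does not assert that the differences $M\setminus N$ and $N\setminus M$ are modules of $F$, so it cannot simply be iterated. To pass from two sets to a whole family, we encode $q$ by polynomials and compare their roots.

We need a combinatorial observation. Suppose that the union of an overlap-connected family $\cK$ is ordered so that every member is an interval. Then every atom is an interval. Otherwise there are $i<j<k$ with $i,k$ in one atom and $j$ in another. Each member then contains $[i,k]$, is disjoint from it, or lies strictly between $i$ and $k$. Members of the first and third kinds both exist, and those of the third kind overlap none of the others. This contradicts connectedness. The resulting order of the atoms is unique up to reversal \cite{FulGro65,MeiPorTel98}.

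\begin{proposition}\label{prop:conn}
Assume that $q>0$. Let $\cK$ be an overlap-connected family of modules of $F$, with union $U$. Then $q^U$ is decomposable for the partition of $U$ into the atoms of $\cK$. Either the coefficient function is $c_1$, or $U$ can be ordered so that every member of $\cK$ is an interval and the coefficient function is $c_\theta$ for some $\theta>0$, the atoms being taken in this order.
\end{proposition}

\begin{proof}
List the members of $\cK$ so that each one, except the first, overlaps an earlier one. Let $N_0$ be the first member at which the cumulative union reaches $U$, and let $M_0$ be the union of the earlier ones. Then $M_0$ is a module by Lemma~\ref{lem:union}, and it overlaps $N_0$. Adding $M_0$ to $\cK$ does not change the atoms $B_1,\ldots,B_r$, so we assume that $M_0\in\cK$. Lemma~\ref{lem:prod} gives
\[
q^U(A)=d(|A|)\,u(A),\qquad u(A)=\prod_ju_j(A\cap B_j).
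\]
For a union $D$ of atoms, put $P_D(t)=\sum_{A\subseteq D}u(A)t^{|A|}$. This is the product of the polynomials $P_{B_j}$ with $B_j\subseteq D$. By (D3),
\begin{equation}\label{eq:PD}
q^D\mid q^U\quad\Longrightarrow\quad q^D(A)=u(A)\big/P_D[\,|A|\,]\quad\text{for }A\subseteq D.
\end{equation}

\smallskip\noindent\emph{Step 1: decomposability.}
Fix an atom $B=B_j$, and let $L$ be the intersection of the members of $\cK$ that contain $B$. It is a module by Theorem~\ref{thm:three}. Group the members of $\cK$ that are disjoint from $B$ into the connected components of their intersection graph. The unions of these groups are pairwise disjoint modules, by Lemma~\ref{lem:union}. Let $V_1,\ldots,V_p$ be those that meet $L$. They cover $L\setminus B$, because an element of $L\setminus B$ can only be separated from $B$ by a member disjoint from $B$.

No $V_l$ is contained in $L$. Indeed, some member $M'$ of the $l$th group overlaps a member $M$ outside this group. As $M$ meets $V_l$, it cannot be disjoint from $B$, and so $M\supseteq L$. If $V_l\subseteq L$, we would have $M'\subseteq M$, which is impossible.

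Hence each $V_l$ overlaps $L$. By Theorem~\ref{thm:three}, $q^{L\setminus V_l}\mid q^{L\cup V_l}$ and $q^{L\cup V_l}\mid q^U$. By \eqref{eq:PD}, $u_j$ divides $q^L$ and every $q^{L\setminus V_l}$. Since $L\setminus B$ is the disjoint union of the sets $L\cap V_l$, identity \eqref{eq:flow} yields
\[
q^B=(q^L)\dn B-\sum_{l=1}^p\Big((q^L)\dn B-(q^{L\setminus V_l})\dn B\Big).
\]
Thus $u_j\mid q^B$, and $q^B\mid q^U$ by (D4) and (D2). By Lemma~\ref{lem:part}, $q^U$ is decomposable along the atoms, with coefficient function
\begin{equation}\label{eq:cU}
c(\bfa)=\frac{P_{B_1}[a_1]\cdots P_{B_r}[a_r]}{P_U[\,|\bfa|\,]}.
\end{equation}

\smallskip\noindent\emph{Step 2: the roots.}
Let $M,N\in\cK$ overlap. Apply \eqref{eq:PD} to the module $M\cup N$, and then Theorem~\ref{thm:three} and Lemma~\ref{lem:poly}. We find that $P_{M\cup N}(t)=\prod_l(1+w_lt)$, where the $w_l$ form a positive geometric progression. Moreover, $P_M$ and $P_N$ are the products over an initial segment and a final segment of this progression.

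For the pair $M_0,N_0$ we get $P_U(t)=\prod_{i=0}^{|U|-1}(1+\lambda\theta^it)$ for some $\lambda,\theta>0$. By unique factorization, we can label the elements of $U$ by $0,\ldots,|U|-1$ in such a way that
\[
P_{B_j}(t)=\prod_{i\in B_j}(1+\lambda\theta^it),\qquad j=1,\ldots,r.
\]
If $\theta=1$, then \eqref{eq:cU} equals $c_1$.

Suppose that $\theta\neq1$. For any overlapping $M,N\in\cK$, the labels in $M\cup N$ then form an arithmetic progression, of which $M$ and $N$ are segments with at least two terms. So all members of $\cK$ are arithmetic progressions, and overlapping members have the same difference. This difference is $1$ for $M_0$, and hence for every member. Thus all members are intervals, and so are the atoms. Taking the atoms in increasing order, we obtain $c=c_\theta$ from \eqref{eq:cU} and Lemma~\ref{lem:poly}.
\end{proof}

Now let $\cM$ be any family of nonempty subsets of $C$. The \emph{tree of $\cM$} has root $C$, and its leaves are the singletons. It is a version of the PQR-tree of \cite{MeiPorTel98}. Given a node $D$ with $|D|\geqslant2$, let $\cM_D$ be the family of members of $\cM$ that are properly contained in $D$. There are two cases.
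\begin{itemize}
\item Suppose that $D$ has a partition into at least two blocks such that each member of $\cM_D$ lies in one block. Then $D$ is called \emph{free}, and its children are the blocks of the finest such partition.
\item Otherwise the maximal members of $\cM_D$ cover $D$ and are overlap-connected. Let $\cK_D$ be the connected component of the overlap graph of $\cM_D$ that contains them. The children of $D$ are the atoms of $\cK_D$. The node is called \emph{linear} if $D$ can be ordered so that all members of $\cK_D$ are intervals; we then list its children in such an order. If not, the node is called \emph{complete}.
\end{itemize}
In the second case, every $M\in\cM_D\setminus\cK_D$ lies in a child of $D$. Indeed, $M$ overlaps no member of $\cK_D$. If it contained one of them, then by connectedness it would contain all of them, and hence $D$. So each member of $\cK_D$ contains $M$ or is disjoint from it.

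We can now state our main result.

\begin{theorem}\label{thm:main}
Let $\cM$ be a family of nonempty subsets of $C$.
\begin{enumerate}
\item[(a)] Assume that $q>0$ and that every member of $\cM$ is a module of $F$. Then, for every internal node $D$ of the tree of $\cM$, the function $q^D$ is decomposable for the partition of $D$ into its children $D_1,\ldots,D_{r(D)}$. Hence
\begin{equation}\label{eq:tree}
q(A)=\prod_Dc^D\big(|A\cap D_1|,\ldots,|A\cap D_{r(D)}|\big),\qquad A\subseteq C,
\end{equation}
where the product runs over the internal nodes and the coefficient function $c^D$ is
\begin{itemize}
\item that of some random interleaving, if $D$ is free;
\item $c_{\theta_D}$ for some $\theta_D>0$, if $D$ is linear;
\item $c_1$, if $D$ is complete.
\end{itemize}
\item[(b)] Conversely, choose any random interleaving at each free node and any $\theta_D>0$ at each linear node. Then there is a distribution $F$ that satisfies \eqref{eq:tree} with these data and for which every member of $\cM$ is a module.
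\end{enumerate}
\end{theorem}

\begin{proof}
(a) Each child of a free node is a singleton or the union of a family of members of $\cM$ with a connected intersection graph. It is a module by Lemma~\ref{lem:union}, so Lemma~\ref{lem:part} applies. At the other nodes we apply Proposition~\ref{prop:conn} to $\cK_D$. If the order of the children is the reverse of the one obtained there, we replace $\theta$ with $1/\theta$. Formula \eqref{eq:tree} follows by descending the tree.

(b) Draw independent interleavings $w_D$ at the internal nodes. Use the given law at a free node, the Mallows law with parameter $\theta_D$ at a linear node, and the uniform law at a complete node. Starting from the leaves, order each node by merging the orders of its children according to $w_D$. Take as lifetimes the order statistics of an independent uniform sample, assigned according to the resulting order of $C$. Then \eqref{eq:tree} holds by construction.

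Let $M\in\cM$. Call \emph{pattern} the order of $C$ in which the names of the elements of $M$ are replaced with blanks. We claim that the pattern is independent of the order of $M$. If $M$ is a node, these two objects depend on disjoint sets of interleavings.

Otherwise $M\in\cK_D$ for a node $D$ that is not free. So $M$ is a union of children of $D$, and these are consecutive if $D$ is linear. Let $w'$ be the subword of $w_D$ formed by the letters of these children, and let $w''$ be obtained from $w_D$ by identifying these letters. The map $w_D\mapsto(w',w'')$ is a bijection onto a product set. In the linear case we also have $\mathrm{inv}(w_D)=\mathrm{inv}(w')+\mathrm{inv}(w'')$. Thus $w'$ and $w''$ are independent in both cases. The order of $M$ depends only on $w'$ and on the interleavings at or below these children. The pattern depends only on $w''$ and on the other interleavings. This proves the claim.

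Finally, let $M\subseteq D'\subseteq C$ and $A\subseteq D'$. The $|A|$ best components of $D'$ form the set $A$ if and only if two events occur. The first is that the $|A\cap M|$ best components of $M$ form the set $A\cap M$. The second is that the first $|A|$ entries of the pattern restricted to $D'$ are the elements of $A\setminus M$ and $|A\cap M|$ blanks. By independence, $q^M\mid q^{D'}$.
\end{proof}

Taking for $\cM$ the family of all modules of $F$, we obtain the following.

\begin{corollary}
Every distribution $F$ with $q>0$ has a canonical tree along which $q$ factorizes as in \eqref{eq:tree}. Every module of $F$ is a node of this tree, a union of consecutive children of a linear node, or a union of children of a complete node.
\end{corollary}

\section{Applications and interpretations}\label{sec:app}

We begin with the situation that motivated the question.

\begin{example}
Assume that $q>0$, and consider a series or parallel connection of $r\geqslant3$ subsystems on the blocks $C_1,\ldots,C_r$ of a partition of $C$. Suppose that neighbors can be grouped, in the sense that each $C_j\cup C_{j+1}$ is a module of $F$. The root of the tree of this family is linear, with children $C_1,\ldots,C_r$. So \eqref{eq:MMS} holds with $c=c_\theta$ for some $\theta$. If $C_r\cup C_1$ is also a module, the root becomes complete. The coefficients are then those of the exchangeable case, although no symmetry was assumed and the lifetimes within a block may be far from exchangeable.
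\end{example}

\subsection{Decomposability for intervals and for all partitions}

In this subsection the hypothesis is only condition \eqref{eq:dec} of \cite{MMS}, imposed on $q=q^C$. We first consider components arranged on a line.

\begin{theorem}\label{thm:int}
Let $n\geqslant3$ and $q>0$. The following assertions are equivalent.
\begin{enumerate}
\item[(i)] The function $q$ is decomposable for each of the $n-1$ partitions of $C$ into two intervals.
\item[(ii)] The function $q$ is decomposable for every partition of $C$ into intervals.
\item[(iii)] There is $\theta>0$ such that, for every interval $D$,
\[
q^D(A)=\frac{\theta^{\sum_{i\in A}i}}{\sum_{A'\subseteq D,\,|A'|=|A|}\theta^{\sum_{i\in A'}i}},\qquad A\subseteq D.
\]
\end{enumerate}
In this case \eqref{eq:MMS} holds with $c=c_\theta$ for every partition into intervals.
\end{theorem}

\begin{proof}
Assertion (iii) implies (ii) by Lemma~\ref{lem:part}, with $c=c_\theta$ by Lemma~\ref{lem:poly}. Clearly (ii) implies (i).

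Assume (i). The intervals $[1,m]$ and $[m,n]$ with $2\leqslant m\leqslant n-1$ form an overlap-connected family whose atoms are singletons. It contains $[1,n-1]$ and $[2,n]$, which cover $C$. By Lemma~\ref{lem:prod}, $q(A)=d(|A|)\prod_{i\in A}w_i$ for some $w_i>0$. By (D3), the functions $q^{[1,j]}$ and $q^{[i,n]}$ have the same form, with the same weights. For $D=[i,j]$, identity \eqref{eq:flow} gives
\[
q^D=(q^{[1,j]})\dn D+(q^{[i,n]})\dn D-q\dn D.
\]
So $q^D(A)$ is also a function of $|A|$ times $\prod_{l\in A}w_l$.

In particular, for $D=\{i-1,i,i+1\}$, the pairs $\{i-1,i\}$ and $\{i,i+1\}$ are modules of $F_D$. Theorem~\ref{thm:three} and Lemma~\ref{lem:poly} give $w_{i+1}/w_i=w_i/w_{i-1}$. Thus the weights form a geometric progression, and (iii) holds.
\end{proof}

The functions in (iii) are those of the Mallows distribution, that is, of the Mallows interleaving of $n$ singletons. Hence, among positive relative quality functions, the exchangeable modular calculus for intervals has exactly one deformation, and it has a single parameter.

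\begin{example}
Under (iii), consider the structure $(x_1\vee x_2)\,x_3x_4\,(x_5\vee x_6)$ of \cite[Example 3]{MMS}, with modules on $\{1,2\}$ and $\{3,4,5,6\}$. Their tail signatures are $(1,1,0)$ and $(1,\gn2/\gn4,0,0,0)$. Formulas \eqref{eq:MMS} and \eqref{eq:ctheta} give
\[
\overline P_1=\frac{(1+\theta)(1+\theta^4)}{\gn6},\qquad\overline P_2=\frac{\theta^3(1+\theta)^2}{\gb62}.
\]
At $\theta=1$ we recover the structural values $2/3$ and $4/15$.
\end{example}

For exchangeable lifetimes, \eqref{eq:MMS} holds for every modular decomposition of every system. The next theorem finds all the distributions with this property, with no positivity assumption.

\begin{theorem}\label{thm:all}
The function $q$ is decomposable for every partition of $C$ if and only if $C$ has a partition into classes $K_1,\ldots,K_p$ with the following properties:
\begin{enumerate}
\item[(i)] for $a<b$, almost surely all the components of $K_a$ fail before all those of $K_b$;
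\item[(ii)] if $|K_a|\geqslant3$, then $q^D$ is symmetric for every $D\subseteq K_a$.
\end{enumerate}
In particular, if $n\geqslant3$ and $q>0$, this happens if and only if the probability signature equals the structural signature for every system built on any subset of $C$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:part}, the condition on $q$ means that $q^M\mid q$ for all $M$. Assume this, and write $i\sim j$ if $i=j$ or $0<\Pr(T_i<T_j)<1$. If $i\sim j$ and $i\neq j$, the support of $q$ is invariant under the transposition $(i\,j)$.

Let $i\sim j\sim k$ be distinct. Then the support is invariant under $(i\,k)$. It contains a set that includes exactly one of $i$ and $k$, so both orders of $T_i,T_k$ have positive probability. Hence $\sim$ is an equivalence relation. Two inequivalent components fail in a fixed order, and by transitivity this order depends only on their classes. This proves (i).

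Let $K$ be a class and let $K^+$ be the union of the later classes. Then $q^K(A)=q(A\cup K^+)$ for $A\subseteq K$. So $q^M\mid q^K$ for every $M\subseteq K$. Moreover $q^K>0$, because its support is invariant under all permutations of $K$ and contains sets of every size. If $|K|\geqslant3$, Theorem~\ref{thm:int} applies to every ordering of $K$. The numbers $q^K(\{i\})$ then form a geometric progression in every order, so $\theta=1$. Every $D\subseteq K$ is an interval for some ordering, and (ii) follows.

Conversely, assume (i) and (ii), and fix $M$. For each class $K$ we have $q^{M\cap K}\mid q^K$: this follows from (ii) if $|K|\geqslant3$ and is trivial otherwise. For each $k$ there is a class $K$ such that the set of the $k$ best components is almost surely $A\cup K^+$ with $A\subseteq K$. For such sets we have
\[
q(A\cup K^+)=q^K(A),\qquad q^M((A\cup K^+)\cap M)=q^{M\cap K}(A\cap M).
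\]
Hence $q^M\mid q$.

If $q>0$, there is only one class. The last assertion then follows because $q^D$ is symmetric if and only if the two signatures agree for all semicoherent systems on $D$ \cite{MarMat11}.
\end{proof}

\subsection{Independent lifetimes}

The lifetimes constructed in Theorem~\ref{thm:main}(b) are in general dependent. Turvey \cite{Tur26} studies the laws of the ranking of independent random variables, using a Jacobian rank computation, and observes that Mallows distributions are in general not among them. One might therefore expect Gaussian coefficients to require dependence. They do not: near the exchangeable case, signatures cannot detect dependence at all.

\begin{theorem}\label{thm:ind}
For every $n$ there is $\varepsilon>0$ with the following property. If $F$ satisfies $\big|q^D(A)-1/\binom{|D|}{|A|}\big|<\varepsilon$ for all $A\subseteq D\subseteq C$, then there are independent absolutely continuous lifetimes with the same functions $q^D$, $D\subseteq C$.
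\end{theorem}

\begin{proof}
Put $b(D,i)=q^D(\{i\})$ for $i\in D$. For $A\subsetneq D$, inclusion--exclusion gives
\[
q^D(A)=\sum_{A'\subseteq A}(-1)^{|A'|}\sum_{i\in D\setminus A}b\big(A'\cup(D\setminus A),i\big).
\]
So it suffices to realize the vector $b$. It lies in the affine space $\mathcal A$ defined by $\sum_{i\in D}b(D,i)=1$ for all nonempty $D$. For independent lifetimes with continuous c.d.f.'s $F_1,\ldots,F_n$, we have
\begin{equation}\label{eq:b}
b(D,i)=\int\prod_{j\in D\setminus\{i\}}F_j\;dF_i.
\end{equation}
We construct c.d.f.'s for which $b(D,i)=1/|D|$ and at which the map \eqref{eq:b} is a submersion into $\mathcal A$.

Let $p=n!$ and $K=p^n$. By Prouhet's theorem \cite{Wri59}, the set $\{0,\ldots,K-1\}$ splits into $p$ classes on which every polynomial of degree less than $n$ has the same sum. Label the classes by the permutations of $C$, the class of $0$ being labeled by the identity. Let $\sigma_k$ be the label of the class of $k$, and define
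\[
F_j(k+s)=\big(k+s^{2^{\sigma_k(j)}}\big)\big/K,\qquad0\leqslant k<K,\quad0\leqslant s\leqslant1.
\]
The contribution of $[k,k+1]$ to \eqref{eq:b} is $\pi(\sigma_k,k)$, where
\[
\pi(\sigma,k)=K^{-|D|}\int_0^1\prod_{j\in D\setminus\{i\}}\big(k+s^{2^{\sigma(j)}}\big)\,d\big(s^{2^{\sigma(i)}}\big)
\]
is a polynomial in $k$ of degree less than $n$. Hence $b(D,i)=p^{-1}\sum_k\sum_\sigma\pi(\sigma,k)$. This does not depend on $i\in D$, so it equals $1/|D|$.

Now perturb the $F_i$ by smooth functions with compact support in $(0,1)$. Suppose that a linear form $\sum\kappa_{D,i}\,b(D,i)$ has zero derivative in all these directions. Perturbing $F_i$ and integrating by parts, we get
\[
\sum_{D\ni i}\ \sum_{j\in D\setminus\{i\}}(\kappa_{D,j}-\kappa_{D,i})\,F_j'\prod_{l\in D\setminus\{i,j\}}F_l=0\quad\text{on }(0,1).
\]
On this interval $F_j(s)=s^{2^j}/K$. So the terms indexed by $D$ are multiples of $s^{e(D)-1}$, where $e(D)=\sum_{j\in D\setminus\{i\}}2^j$, and these exponents are distinct. It follows that $\sum_{j\in D}2^j(\kappa_{D,j}-\kappa_{D,i})=0$ whenever $i\in D$. Thus $\kappa_{D,i}$ does not depend on $i$, and the linear form is constant on $\mathcal A$.

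We can therefore choose finitely many perturbations whose derivatives span the direction of $\mathcal A$. Small linear combinations of them keep the $F_i$ increasing, because the $F_i'$ are bounded away from zero on their supports. By the inverse function theorem, the resulting vectors $b$ cover a neighborhood in $\mathcal A$ of the point $b(D,i)=1/|D|$.
\end{proof}

Whether a set is a module depends only on the functions $q^D$. The distribution built in Theorem~\ref{thm:main}(b) depends continuously on its data, and it is exchangeable when all the interleavings are uniform. We thus obtain the following.

\begin{corollary}
In Theorem~\ref{thm:main}(b), suppose that the $\theta_D$ are close enough to $1$ and that the interleavings at the free nodes are close enough to uniform (depending on $n$). Then the lifetimes can be chosen independent. In particular, for each $n$, assertion (iii) of Theorem~\ref{thm:int} is realized by independent lifetimes for every $\theta$ in a neighborhood of $1$.
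\end{corollary}

\section{Conclusion}\label{sec:concl}

For a single partition, the decomposability condition of \cite{MMS} leaves the interleaving of the modules unrestricted. We have shown that this freedom disappears when modules of the distribution overlap. For positive relative quality functions, an overlap-connected family leaves one real parameter if it can be laid out on a line, and none otherwise. All the modules of such a distribution are described by one tree, and formula \eqref{eq:MMS} applies at each of its nodes, with explicit coefficients at the linear and complete ones.

Remark~\ref{rem:sharp} shows that the three modules theorem fails without positivity, and also if decomposability is required only on the full set of components. For a general family, we have not classified the distributions that satisfy these weaker hypotheses. We also do not know the full range of $\theta$ for which the Gaussian coefficients can be obtained from $n$ independent lifetimes.

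\end{document}
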